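# Looking back by running forward: History inference for network coordination games

Claude

*Autonomous unpublished manuscript*

*Abstract*—A new technology spreads among $n$ agents who play a two-action coordination game by logit best response, starting from the status quo. We ask what can be computed efficiently about the past from snapshots. On every network and at every noise level, forward simulation approximates the Bayes posterior of the history, except on the time scales on which an agent's probability of adoption is still rising. Her error, integrated over logarithmic time, is at most $2\log 3$. If injective one-way functions exist, no polynomial-time method removes this exception for games with arbitrary weights. When degrees and pay-off-to-noise ratios are bounded, the game itself can be learned. Any $O(\log n)$ undated, unordered snapshots of one diffusion, taken at fixed times at least one unit apart, suffice to estimate these ratios to any fixed accuracy and to find every link of non-negligible strength. None of the bounds involves the mixing time.

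## I. INTRODUCTION

People often adopt a product because their peers have done so. A standard model of this places a coordination game on each link of a social network and lets the agents revise their choices by noisy best response [2], [3]. The resulting diffusion is seldom recorded in full. An observer typically arrives late, sees a few snapshots, and may not know the network.

Berry and Subramanian [1] posed the problem of inferring the history of such a diffusion, and in particular its first mover. They showed that, as the noise vanishes, maximum likelihood reduces to a shortest path problem on all $2^n$ states. They closed by asking for approximate methods that scale to large networks, and for a treatment of unknown networks and pay-offs. We take up both questions at fixed noise, with the posterior distribution of the history as the target.

Our starting point is that a diffusion from the status quo is nearly reversible *at each agent*, even though the whole system may need exponential time to reach equilibrium. We prove two forms of this principle.

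The first says that, to sample the past, one can simulate the future. A procedure polynomial in $n$ and the age of the snapshot approximates the posterior of the history on every network (Theorem 1). Its error for an agent at time $s$ is at most twice the growth of her adoption probability between times $s$ and $3s$. It is therefore small on all but boundedly many time scales. The procedure does not date the adoption itself or name the first mover. Under a standard cryptographic assumption, no efficient procedure covers the remaining scales for all weighted games (Proposition 1).

The second says that snapshots of a single diffusion, taken at least one time unit apart, satisfy each agent's logit rule about as accurately as independent equilibrium samples would (Theorem 2). For bounded degrees and pay-off-to-noise ratios, logistic regression then recovers the game from $O(\log n)$ snapshots whose times and order are unknown (Theorem 3).

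For epidemic models, source detection was studied in [5], and history reconstruction by sampling and message passing in [6], [7]. For deterministic threshold dynamics with sequential updates and reversals, it is NP-hard to decide whether one seed can produce a given snapshot [4]. We know of no earlier efficient approximation of the posterior for logit dynamics that holds on all networks.

Learning the game amounts to learning an Ising model. This is possible from $O(\log n)$ independent equilibrium samples [8], [9], from a record of all revisions [10], [11], or from a record of all changes of action [12]. These results allow interactions of both signs, and [10]–[12] allow any initial state. Ours allows neither, but it needs no equilibrium samples and no record of individual moves. Jayakumar et al. [13] use independent samples from a law assumed to satisfy approximate detailed balance, and [12] points out the difficulty of obtaining such samples by spacing out observations of a trajectory. Liu et al. [14] derive approximate stationarity from the total entropy dissipated, which grows with $n$. Our bounds hold agent by agent.

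Several tools are borrowed. Monotonicity of the density from an extreme initial state is central to the work of Fill [15], who also combines it with time reversal, and of Peres and Winkler [16]. Pairing forward and backward martingales is due to Lyons and Zheng [17], and Theorem 2 is a non-stationary relative of the estimates of Kipnis and Varadhan [18]. The regression analysis follows standard lines [8], [9]. The hardness construction uses Berkowitz's slice functions, as in [19].

## II. COORDINATION GAMES & LOGIT DYNAMICS

There are $n\ge2$ agents. We code the status quo $A$ as $-1$ and the new action $B$ as $+1$, and order $\mathcal X=\{-1,1\}^n$ coordinatewise. Let $\mathbf A$ be the all-$A$ state and $e_S$ the state whose set of adopters is $S$. Let $x^i$ be $x$ with coordinate $i$ changed.

A game is a symmetric real matrix $\theta$ with $\theta_{ij}\ge0$ for $i\ne j$. Distinct agents are neighbors if $\theta_{ij}>0$. Let $d_i$ be the degree of $i$, and put
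$$\ell_i(x)=\theta_{ii}+\sum_{j\ne i}\theta_{ij}x_j,\qquad \lambda_i=\sum_j|\theta_{ij}|.$$
Here $2\ell_i$ is the pay-off advantage of $B$, multiplied by the inverse noise level $\beta$. Each agent has a Poisson clock of rate one. When it rings she chooses $B$ with probability
$$p_i(x)=\tfrac12\big(1+\tanh\ell_i(x)\big).$$
We write $X^t$ for the state at time $t$, and $P_x$ for the law of the process started at $x$.

In the *homogeneous game* of [1], a link pays $v_A$ or $v_B$ when its ends agree on $A$ or $B$. This is the case in which $\theta_{ij}=\beta(v_A+v_B)/4$ on links and $\theta_{ii}=\beta d_i(v_B-v_A)/4$.

We use two properties of the dynamics. First, agent $i$ changes action at rate $c_i(x)=\frac12(1-x_i\tanh\ell_i(x))$, and these rates are *reversible* for
$$\pi(x)\propto\exp\Big(\sum_i\theta_{ii}x_i+\sum_{i<j}\theta_{ij}x_ix_j\Big).$$
Second, the dynamics are *monotone*. Attach an independent uniform mark to each ring, and let the agent choose $B$ when the mark is at most $p_i$. Let $\Phi_{u,v}(x)$ be the state obtained from $x$ by applying the rings and marks in $(u,v]$. Then $\Phi_{u,v}(x)$ is increasing in $x$.

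## III. INFERRING THE PAST FROM SNAPSHOTS

Suppose that we observe $X^t=z$. Draw fresh clocks and marks, with flow $\Phi$, and output the history
$$\hat X^s=\begin{cases}\Phi_{0,t-s}(z),& t/2\le s\le t,\\ \Phi_{t-2s,\,t-s}(\mathbf A),&0<s<t/2.\end{cases}$$
Thus the later half of the history is a forward run from the snapshot, read backwards. The earlier half ignores the snapshot. Evaluating $\hat X^s$ takes $n\min(s,t-s)$ revisions on average.

The *adoption curve* of agent $i$ is $m_i(s)=P_{\mathbf A}(X_i^s=1)$. The probability that $\hat X_i^s=1$ is
$$\hat b_i(s,t,z)=\begin{cases}P_z(X_i^{t-s}=1),&s\ge t/2,\\ m_i(s),&s<t/2.\end{cases}$$
We compare it with the Bayes posterior through
$$\mathrm{err}_i(s,t)=E\,\big|P(X_i^s=1\mid X^t)-\hat b_i(s,t,X^t)\big|.$$

*Theorem 1:* Let $\theta$ be any game. Each curve $m_i$ is nondecreasing, and the following hold.

(a) Let $X^0=\mathbf A$ and $t>0$. The true history can be coupled with $\Phi$, keeping $\Phi$ independent of $X^t$, so that for all $i$ and $0<s\le t$,
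$$P(\hat X_i^s\ne X_i^s)\le2\big(m_i(3s)-m_i(s)\big).\tag{1}$$
For $s\ge t/2$ we also have $X^s\le\hat X^s$ almost surely, and the left side of (1) equals $m_i(2t-s)-m_i(s)$.

(b) Let $X^0=\mathbf A$. The same bound and the same equality hold for $\mathrm{err}_i(s,t)$, and
$$\int_0^\infty\sup_{t\ge s}\mathrm{err}_i(s,t)\,\frac{ds}{s}\le2\log3.\tag{2}$$

(c) Let $X^0$ instead have one first mover, drawn from any prior on agents $j$ with $p_j(\mathbf A)\ge\sigma>0$. Then
$$\mathrm{err}_i(s,t)\le\frac8\sigma\big(m_i(3s+1)-m_i(s)\big),$$
and the integral in (2), taken over $s\ge1$, is at most $(8\log4)/\sigma$.

See Appendix I. By (2), the error for agent $i$ is at most $\varepsilon$ outside a set of past times of logarithmic measure at most $(2\log3)/\varepsilon$. This set does not depend on when the snapshot is taken. The right side of (1) can itself be estimated by simulation, so the procedure supplies its own error bar.

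Part (a) concerns the joint law of all agents at all times. Let $e(t)$ be the expected fraction of $\{1,\dots,n\}\times[0,t]$ on which the output differs from the coupled posterior sample. Exchanging the order of integration in (1) gives
$$\int_0^\infty e(t)\,\frac{dt}t\le2\log3 .$$
So, except for snapshots taken on boundedly many time scales, nearly the whole history is sampled correctly. For a fixed lag $u$, the equality in (b) gives the stronger bound $\int_{2u}^\infty\mathrm{err}_i(t-u,t)\,dt\le2u$.

### A. The exceptional scales

While an adoption curve is rising, the snapshot may hold information that no efficient method can extract.

*Proposition 1:* Assume that injective one-way functions exist. There is an efficiently constructible sequence of games with $n\to\infty$ and integer weights of polynomially many bits, each with an agent $i$ and times $s<t\le n$, for which the following hold when $X^0=\mathbf A$. The snapshot $X^t$ determines $X_i^s$ with probability $1-o(1)$. No randomized polynomial-time algorithm guesses $X_i^s$ from the game and the snapshot with probability above $\frac12+o(1)$.

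See Appendix II. Every efficient estimate is then at expected distance at least $\frac12-o(1)$ from the posterior. The construction uses weights of very different sizes, and we make no such claim for the homogeneous game.

### B. Unknown networks and pay-offs

Now suppose that $\theta$ is unknown and that one diffusion is observed at fixed times satisfying
$$t_1\ge1,\qquad t_{k+1}\ge t_k+1\quad(1\le k<N).\tag{3}$$
The times are otherwise arbitrary. The observer receives the states $X^{t_k}$ without their times or order.

Define the residual $r_i(x)=x_i-\tanh\ell_i(x)$. Under $\pi$ it has mean zero given the other coordinates, which is why regression works in equilibrium. For a function $f$ on $\mathcal X$, let $\partial_jf$ be half the difference between its values at $x_j=1$ and $x_j=-1$.

*Theorem 2:* Let $\theta$ be any game, let $X^0=e_S$, and put $\kappa=1/\pi(e_S\mid x\le e_S)$. Let $f:\mathcal X\to[-1,1]$ not depend on $x_i$, and put $D=2+\lambda_i+2\sum_j\|\partial_jf\|_\infty$. For all times satisfying (3) and all $\varepsilon>0$,
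$$P\left(\Big|\frac1N\sum_{k=1}^Nf(X^{t_k})\,r_i(X^{t_k})\Big|\ge D\Big(\varepsilon+\frac2N\Big)\right)\le2\sqrt\kappa\,e^{-N\varepsilon^2/16}.$$

See Appendix III. We have $\kappa=1$ for the status quo, and in general $\kappa\le\prod_{j\in S}(1+e^{2\lambda_j})$. A direct comparison with the stationary process would cost a factor $1/\pi(e_S)$, which is exponential in $n$ when the $\lambda_j$ are bounded. Theorem 2 pays only for the first movers.

Fix $d\ge1$ and $\lambda>0$, and call agent $i$ *ordinary* if $d_i\le d$ and $\lambda_i\le\lambda$. Given $\delta\in(0,1)$ and a bound $k_0$ on the number of first movers, put
$$\eta=6(4+\lambda)\sqrt{\frac{\log(4n^2/\delta)+k_0(\lambda+1)}{N}}.$$
To estimate row $\theta_i$, let $Z_k$ be $X^{t_k}$ with coordinate $i$ replaced by $1$. Let $\hat\theta_i$ minimize, to within $\eta^2$,
$$\frac1N\sum_k\Big(\log\cosh\langle w,Z_k\rangle-X_i^{t_k}\langle w,Z_k\rangle\Big)+3\eta\sum_{j\ne i}|w_j|\tag{4}$$
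over $\|w\|_1\le\lambda$. This convex program is solvable in polynomial time and is symmetric in the snapshots.

*Theorem 3:* Let $X^0=e_S$, where $S$ consists of at most $k_0$ ordinary agents, and assume (3). With probability at least $1-\delta$ the following hold, where $C$ is an absolute constant.

(a) For all distinct ordinary agents $i$ and $j$, $\;|\hat\theta_{ij}-\theta_{ij}|^2\le Cde^{5\lambda}\eta$.

(b) If all agents are ordinary, then $\max_i\|\hat\theta_i-\theta_i\|_1\le Cd^2e^{4\lambda}\eta$.

See Appendix IV. Part (a) allows the rest of the network to contain hubs of any degree. Part (b) allows the estimated game to be used in Theorem 1.

*Corollary 1:* Fix $d,\lambda,k_0$ and $\alpha>0$. In the setting of Theorem 3(b), suppose that every link has $\theta_{ij}\ge\alpha$, and let $0<\varepsilon<\alpha/2$. Then $N=O(\varepsilon^{-2}\log n)$ snapshots give the following with probability at least $1-1/n$.

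(i) The links are exactly the pairs with $\hat\theta_{ij}>\alpha/2$. In a homogeneous game with at least one link, $\beta v_A$ and $\beta v_B$ are recovered to within $4\varepsilon$.

(ii) Simulating with $\hat\theta$ in place of $\theta$ changes every $\hat b_i(s,t,z)$ by at most $\frac12\varepsilon u\min(e^{\lambda u},n)$, where $u=\min(s,t-s)$.

See Appendix IV. Logarithmically many snapshots thus replace knowledge of the game at bounded lags, and a number polynomial in $n$ and $t$ does so at all lags. If only the network is unknown, part (i) also allows the first-mover estimators of [1] to be run unchanged. The order $\log n$ is optimal for every schedule, since $N$ snapshots contain $nN$ bits and there are $2^{\Omega(n\log n)}$ matchings on $n$ agents.

### C. Example

Consider an isolated agent who starts at $A$ and chooses $B$ with probability $p$, so that $m(s)=p(1-e^{-s})$. If she plays $B$ at time $t$, our estimate for $s\ge t/2$ is $p+(1-p)e^{-(t-s)}$. The posterior is this number multiplied by $(1-e^{-s})/(1-e^{-t})$. The two become close once her adoption curve has flattened.

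Next take two isolated agents with $p=1/2$. Observe many independent diffusions from $\mathbf A$ once each, at an unrecorded age $T$ equal to $1$ or $2$ with equal probability. Their actions have covariance $\mathrm{Var}(e^{-T})>0$. The law of a snapshot is therefore the stationary law of some game with $\theta_{12}>0$, and very old diffusions of that game produce arbitrarily similar data. So Theorem 3 would fail if its snapshots came from separate diffusions.

## IV. CONCLUSIONS

For logit coordination games started at the status quo, forward simulation approximates the posterior of the history on every network, outside boundedly many time scales per agent. For arbitrary weights, the exception is unavoidable if injective one-way functions exist. For bounded degrees and pay-off-to-noise ratios, the game can be learned from an order-optimal number of undated snapshots of one diffusion. We have not determined which natural families of networks allow efficient inference on the exceptional scales. Our arguments also do not cover games in which some neighbors prefer to disagree.

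## APPENDIX I
## PROOF OF THEOREM 1

Let $\nu$ be an initial law whose density $\rho_0=\nu/\pi$ is decreasing. The point mass at $\mathbf A$ is one such law. Let $\mu_s$ be the law of $X^s$ and put $m_i^\nu(s)=\mu_s(x_i=1)$. By reversibility,
$$\rho_s(x):=\mu_s(x)/\pi(x)=E_x\,\rho_0(X^s).$$
This function is positive for $s>0$, and it is decreasing because the dynamics are monotone.

The reversed history $Y^u=X^{t-u}$, $0\le u<t$, taken right-continuous, is a time-inhomogeneous Markov chain. It moves from $x$ to $x^i$ at rate
$$\frac{\mu_{t-u}(x^i)\,c_i(x^i)}{\mu_{t-u}(x)}=c_i(x)\,\frac{\rho_{t-u}(x^i)}{\rho_{t-u}(x)}.$$
The last ratio is at most $1$ when $x_i=-1$, and at least $1$ when $x_i=1$.

We can therefore construct $Y$ as follows. Draw $Y^0$ from $\mu_t$, independently of $\Phi$. Let $Y$ follow the clocks and marks of $\Phi$, with two changes that use further independent randomness:

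- A move from $A$ to $B$ is carried out only with probability $\rho_{t-u}(x^i)/\rho_{t-u}(x)$.
- An agent playing $B$ moves to $A$ at the additional rate $c_i(x)\big(\rho_{t-u}(x^i)/\rho_{t-u}(x)-1\big)$.

The rates are bounded on compact subsets of $[0,t)$. Both changes only lower the state, so
$$Y^v\le\Phi_{u,v}(Y^u)\qquad(0\le u\le v<t).\tag{5}$$
Also, $\Phi_{u,v}$ is independent of $Y^u$.

Take $u=0$ and $v=t-s$ in (5). The two sides have laws $\mu_s$ and $\mu_{2t-s}$. Since they are ordered, they differ at $i$ with probability exactly
$$m_i^\nu(2t-s)-m_i^\nu(s).\tag{6}$$
As $t\ge s$ is arbitrary, $m_i^\nu$ is nondecreasing. If $s\ge t/2$, the right side of (5) is $\hat X^s$, and $2t-s\le3s$.

If $s<t/2$, consider $\Phi_{t-2s,t-s}(Y^{t-2s})$, which has law $\mu_{3s}$. It dominates $Y^{t-s}$ by (5), and it dominates $\hat X^s$ by monotonicity. Hence
$$P(\hat X_i^s\ne X_i^s)\le\big(m_i^\nu(3s)-m_i^\nu(s)\big)+\big(m_i^\nu(3s)-m_i(s)\big).\tag{7}$$
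Taking $\nu=\delta_{\mathbf A}$ in (6) and (7) proves (a).

Since $\Phi$ is independent of $X^t$, we have $P(\hat X_i^s=1\mid X^t)=\hat b_i(s,t,X^t)$. Thus $\mathrm{err}_i(s,t)\le P(\hat X_i^s\ne X_i^s)$, with equality when the two states are ordered. For $0<a<b$,
$$\int_a^b\big(m_i(3s)-m_i(s)\big)\frac{ds}s=\int_b^{3b}m_i(s)\frac{ds}s-\int_a^{3a}m_i(s)\frac{ds}s\le\log3 .$$
This proves (b).

For (c), let $\nu=(1-\frac\sigma2)\delta_{\mathbf A}+\frac\sigma2\delta_{e_j}$. Its density is decreasing, because $\pi(e_j)/\pi(\mathbf A)=p_j(\mathbf A)/(1-p_j(\mathbf A))$. Moreover $m_j(1)\ge(1-e^{-1})\sigma\ge\sigma/2$, so $\nu$ is stochastically dominated by the law of $X^1$ under $P_{\mathbf A}$. Hence $m_i(s)\le m_i^\nu(s)\le m_i(s+1)$. By (6) and (7), the error under either $\nu$ or $\delta_{\mathbf A}$ is at most $2(m_i(3s+1)-m_i(s))$.

Now write
$$\mathrm{err}_i(s,t)=\sum_z\big|P(X_i^s=1,\,X^t=z)-\hat b_i(s,t,z)P(X^t=z)\big|.$$
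This is a seminorm of the initial law, since $\hat b_i$ does not depend on that law. The identity $\delta_{e_j}=\frac2\sigma\nu-(\frac2\sigma-1)\delta_{\mathbf A}$ gives the claimed bound for each $j$, and convexity gives it for any prior. Finally $3s+1\le4s$ for $s\ge1$, which bounds the integral. ∎

## APPENDIX II
## PROOF OF PROPOSITION 1

By the Goldreich–Levin theorem [20], an injective one-way function yields a bit commitment. This is a polynomial-time map $F:\{0,1\}^k\to\{0,1\}^L$ with two properties. The value $F(y)$ determines $y_1$. For uniform $y$, no randomized polynomial-time algorithm guesses $y_1$ from $F(y)$ with probability above $\frac12+o(1)$.

*The circuit.* Put $M=2k^3$. For $y\in\{0,1\}^M$ and $0\le l\le L$, let $G_l(y)$ be $0$ if $|y|<M/2$ and $1$ if $|y|>M/2$. On the layer $|y|=M/2$, let $G_0=1$ and $(G_1,\dots,G_L)=F(y_1,\dots,y_k)$.

These functions have a monotone circuit of polynomial size, whose gates test whether at least a given positive number of their inputs equal $1$. To obtain it, push all negations in a circuit for $F$ to the inputs. Replace $\neg y_j$ by the test $\sum_{l\ne j}y_l\ge M/2$, which agrees with it on the middle layer. Then combine the outputs with the tests $|y|\ge M/2$ and $|y|>M/2$.

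Let $K$ be $M$ plus the number of gates, and put $t=K^{11}$. Choose an integer $g$ such that $\gamma=1/(1+e^{2g})=\Theta(K^{-10})$. To each output attach a path of $2t$ gates, each copying its predecessor. Make input $j$ a gate $a_j'$ that copies a further agent $a_j$. The total number $n$ of agents is polynomial in $k$.

*The game.* List the gates as $v_1,\dots,v_R$ in topological order. Give each wire entering $v_h$ the weight $w_h=n(2n)^{R-h}$. If $v_h$ has $q$ inputs and threshold $q'$, give it the diagonal entry $w_h(q-2q'+1)$. These terms contribute at least $w_h$ to $\ell_{v_h}$ when the threshold is met, and at most $-w_h$ otherwise. The wires leaving $v_h$ weigh at most $w_h/2$ in total. So each revision follows the gate's rule with probability at least $1-e^{-n}$.

Give $a_j$ a diagonal entry equal to the weight of her only wire, minus $g$. She chooses $B$ with probability $\gamma$ while $a_j'$ plays $A$, and with probability at least $1-e^{-n}$ otherwise. Up to an event of probability at most $nte^{-n}$, the process on $[0,t]$ agrees with the one in which these exponentially rare choices never occur. We analyze the latter.

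*The inputs.* Each pair $(a_j,a_j')$ moves from $AA$ to $BA$ at rate $\gamma$, and back at rate $1-\gamma$. It moves from $BA$ to the absorbing state $BB$ at rate $1$. The absorption times $\tau_j$ are independent and identically distributed, with mean $2/\gamma$ and density at most $\gamma$. The law of $\gamma\tau_j$ tends to the exponential law of mean $2$.

Let $T_1<T_2$ be the order statistics of ranks $M/2$ and $M/2+1$, and let $y_j=\mathbf 1\{\tau_j\le T_1\}$. Then $y$ is uniform on the middle layer and independent of $(T_1,T_2)$. Its first $k$ bits are within $O(k^2/M)=o(1)$ of uniform in total variation.

Take $i=a_1'$ and $s=\lceil(2\log2)/\gamma\rceil$. With high probability $M/2+o(M)$ of the $\tau_j$ are at most $s$. By symmetry, $\mathbf 1\{X_i^s=1\}=y_1$ with probability $1-o(1)$.

*The snapshot.* With probability $1-o(1)$:

- all $\tau_j$ are at most $t/4$, by Markov's inequality on successive intervals of length $4/\gamma$;
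- $T_2-T_1\ge K^7$, since the failure probability is at most $2M^2\gamma K^7$;
- each gate of the original circuit adopts within time $K$ after its threshold is met.

On this event, output $l$ adopts within time $K^2$ after $\xi_l$, where $\xi_l=T_1$ if $G_l(y)=1$ and $\xi_l=T_2$ otherwise. At time $t$, everyone outside the paths plays $B$. The snapshot is then described by the numbers $N_l$ of adopters on the paths. Given the history of the circuit, these are independent Poisson variables, up to a negligible truncation at $2t$. Their means are within $K^2$ of $t-\xi_l$.

Poisson laws with means $\mu$ and $\mu+h$, where $h\ge0$, are within $h/\sqrt\mu$ in total variation. We may therefore take the means to be exactly $t-\xi_l$, at a total cost of $O(K^3/\sqrt t)=o(1)$.

By Chebyshev's inequality, all $N_l$ are within $K^{6.5}$ of their means with probability $1-o(1)$. In that case $G_l(y)=1$ exactly when $|N_l-N_0|<K^7/2$. So the snapshot determines $F(y_1,\dots,y_k)$, and hence $y_1$.

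Conversely, given only a value of $F$, one can simulate $(T_1,T_2)$ and the counts $N_l$ in polynomial time. The committed bit and this simulated snapshot have a joint law within $o(1)$ of that of $(\mathbf 1\{X_i^s=1\},X^t)$. An algorithm with a non-vanishing advantage would therefore break the commitment. ∎

## APPENDIX III
## PROOF OF THEOREM 2

Fix a horizon $T$ and an agent $i$. For a bounded measurable function $\varphi(s,x)$ and a path $y$, define
$$\Lambda_\varphi(y)=\exp\Big(\sum_{s:\,y_i^s\ne y_i^{s-}}\varphi(s,y^{s-})-\int_0^Tc_i(y^s)\big(e^{\varphi(s,y^s)}-1\big)ds\Big).$$
This is the likelihood ratio of the chain in which agent $i$ changes action at rate $c_ie^\varphi$, relative to the original chain. Hence $E\Lambda_\varphi(X)=1$. Let $\tilde X$ be the right-continuous version of $s\mapsto X^{T-s}$. The key fact is that the reversed path obeys almost the same bound, whatever the horizon and the network.

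*Lemma 1:* If $X^0=e_S$ and $|\varphi|\le a$, then $E\Lambda_\varphi(\tilde X)\le\kappa e^{2a}$.

*Proof:* Let $Y$ be the chain with rate $c_ie^\varphi$ at $i$, started from $\pi$. The stationary process has the same law as its reversal, so
$$E_{e_S}\Lambda_\varphi(\tilde X)=\frac{E_\pi\big[\Lambda_\varphi(X)\mathbf 1\{X^T=e_S\}\big]}{\pi(e_S)}=\frac{P(Y^T=e_S)}{\pi(e_S)}.$$

Let $W$ be the chain in which $i$ adopts $B$ at rate $c_ie^{-a}$ and abandons it at rate $c_ie^a$, all other rates being unchanged. It is reversible for $\pi_a(x)\propto\pi(x)e^{-ax_i}$, and we start it from $\pi_a$. Clearly $\pi_a\le e^{2a}\pi$.

The FKG inequality says that increasing functions are positively correlated under $\pi$ [21, Ch. II]. It follows that $\pi$ stochastically dominates $\pi_a$, so we may take $W^0\le Y^0$.

Suppose that $W\le Y$ at some time. An agent playing $A$ in both chains adopts at least as fast in $Y$. An agent playing $B$ in both abandons at least as fast in $W$. Making these moves together at the smaller rate preserves $W\le Y$. Therefore
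$$P(Y^T=e_S)\le P(W^T\le e_S)=\pi_a(x\le e_S)\le e^{2a}\pi(x\le e_S).\qquad∎$$

*Lemma 2:* Let $\psi(s,x)\in[-1,1]$ be measurable and independent of $x_i$, and let it vanish outside a set of times of measure $N$. Put
$$I=\int_0^T\psi(s,X^s)\,r_i(X^s)\,ds,\qquad J=\sum_{s\le T}\psi(s,X^s)\,(X_i^s-X_i^{s-}).$$
If $X^0=e_S$ and $|\gamma|\le\frac12$, then $Ee^{\gamma I}$ and $Ee^{\gamma J}$ are both at most $\sqrt\kappa\,e^{2|\gamma|+4\gamma^2N}$.

*Proof:* Take $\varphi(s,x)=-2\gamma x_i\psi(s,x)$ and $\tilde\varphi(s,x)=\varphi(T-s,x)$. The sum over jumps in $\Lambda_\varphi(X)$ is $\gamma J$. Reversal changes the direction of each jump, so the sum in $\Lambda_{\tilde\varphi}(\tilde X)$ is $-\gamma J$. Hence
$$\Lambda_\varphi(X)\Lambda_{\tilde\varphi}(\tilde X)=\exp\Big(2\int_0^Tc_i(1-e^\varphi)\,ds\Big),$$
$$\Lambda_\varphi(X)\Lambda_{-\tilde\varphi}(\tilde X)=\exp\Big(2\gamma J-2\int_0^Tc_i(\cosh\varphi-1)\,ds\Big).$$

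Since $r_i=2x_ic_i$, we have $-c_i\varphi=\gamma\psi r_i$. Since $|\varphi|\le2|\gamma|\le1$, we have $1-e^\varphi\ge-\varphi-\varphi^2$ and $\cosh\varphi-1\le\varphi^2$. As $c_i\le1$, the two products are at least $e^{2\gamma I-8\gamma^2N}$ and $e^{2\gamma J-8\gamma^2N}$, respectively. By the Cauchy–Schwarz inequality and Lemma 1, the square root of either product has mean at most $\sqrt\kappa\,e^{2|\gamma|}$. ∎

We now pass from integrals to snapshots. Put $T=t_N$, $g=fr_i$ and $D_j=\|\partial_jg\|_\infty$. Then $D_i\le1$, and $D_j\le\theta_{ij}+2\|\partial_jf\|_\infty$ for $j\ne i$. So $1+\sum_jD_j\le D$.

The intervals $(t_k-1,t_k]$ are disjoint by (3). Let $w(s)=s-t_k+1$ on the $k$th interval, and $w=0$ outside their union. Integration by parts along the path gives
$$g(X^{t_k})=\int_{t_k-1}^{t_k}g(X^s)\,ds+\sum_j\ \sum_{t_k-1<s\le t_k}w(s)\,\partial_jg(X^s)\,(X_j^s-X_j^{s-}).$$
Summing over $k$, we obtain
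$$\sum_kg(X^{t_k})=I+\sum_{j:\,D_j>0}D_jJ_j.$$
Here $I$ is as in Lemma 2 for agent $i$, with $\psi=f$ on the intervals. Each $J_j$ is as in Lemma 2 for agent $j$, with $\psi=w\,\partial_jg/D_j$, which does not depend on $x_j$. By convexity of the exponential,
$$E\exp\Big(\frac\gamma D\sum_kg(X^{t_k})\Big)\le\sqrt\kappa\,e^{2|\gamma|+4\gamma^2N}\qquad(|\gamma|\le\tfrac12).$$
For $\varepsilon\le4$, Markov's inequality with $\gamma=\pm\varepsilon/8$ proves the theorem. For $\varepsilon>4$ the event is empty, because $|g|\le2$. ∎

## APPENDIX IV
## PROOFS OF THEOREM 3 AND COROLLARY 1

Put $a=1/\cosh^2\lambda$, so that $1+\lambda^2\le1/a\le e^{2\lambda}$. Let $\mathcal F_k$ be the history up to time $t_k$, with $t_0=0$. Fix an ordinary agent $i$, and let $O$ be the set of the other ordinary agents.

*Lemma 3:* For every $u\in\mathbb R^n$,
$$E\big[\langle u,Z_k\rangle^2\mid\mathcal F_{k-1}\big]\ge\frac a{4d}\|u_O\|_2^2.$$

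*Proof:* Call $j$ *fresh* if her clock rings in $(t_k-1,t_k]$ and no neighbor's clock rings between her last ring and $t_k$. An ordinary agent is fresh with probability $(1-e^{-(d_j+1)})/(d_j+1)\ge1/(4d)$.

Condition on the history up to $t_k-1$, on all rings in the interval, and on all marks except the last mark of each fresh agent. No later revision in the interval reads the outcome of a withheld mark. So the final actions of the other agents are determined, and those of the fresh agents are independent. Each fresh ordinary agent has variance at least $a$. The conditional variance of $\langle u,Z_k\rangle$ is therefore at least $a\sum u_j^2$, summed over fresh $j\in O$. Taking expectations proves the claim. ∎

*Two good events.* Let $\mathcal L$ be the first term of (4). Its gradient at $\theta_i$ is $-\frac1N\sum_kr_i(X^{t_k})Z_k$. Apply Theorem 2 with $f=1$ and with $f=x_j$, $j\ne i$. Here $D\le4+\lambda$ and $\sqrt\kappa\le e^{k_0(\lambda+1)}$. Take $\varepsilon=2\eta/(3(4+\lambda))$, so that $2/N\le\varepsilon/2$. A union bound shows that, with probability at least $1-\delta/2$,
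$$\|\nabla\mathcal L(\theta_i)\|_\infty\le\eta\quad\text{for all ordinary }i.$$

Next apply the Azuma–Hoeffding inequality to the at most $n^2$ functions $x_j$ and $x_jx_l$. With probability at least $1-\delta/2$, the average of each over the snapshots is within $\eta$ of the average of its conditional means given $\mathcal F_{k-1}$. We work on both events.

*The error of the estimate.* Let $u=\hat\theta_i-\theta_i$. Let $u'$ be $u$ without coordinate $i$, and let $u_F$ be its restriction to the neighbors of $i$. Put $Q^2=\frac1N\sum_k\langle u,Z_k\rangle^2$. We have $|u_i|\le|\langle u,Z_k\rangle|+\|u'\|_1$ for every $k$, so
$$\|u\|_1\le Q+2\|u'\|_1,\qquad\text{and also}\qquad\|u\|_1\le2\lambda.\tag{8}$$

The second derivative of $\log\cosh$ is at least $a$ on $[-\lambda,\lambda]$. Comparing (4) at $\hat\theta_i$ and at $\theta_i$ gives
$$\tfrac a2Q^2\le\eta\|u\|_1+3\eta\big(2\|u_F\|_1-\|u'\|_1\big)+\eta^2.$$
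Using (8) and $\eta Q\le\frac a4Q^2+\eta^2/a$, we obtain
$$R:=\tfrac a4Q^2+\eta\|u'\|_1+\eta^2\le6\eta\|u_F\|_1+3\eta^2/a.\tag{9}$$
Lemma 3, the second good event and (8) give
$$\frac a{4d}\|u_O\|_2^2\le Q^2+\eta\|u\|_1^2\le2Q^2+\lambda^2\eta^2+4\lambda\eta\|u'\|_1\le\frac{8R}a.\tag{10}$$

For (a), suppose first that $\eta\le a$. Then (9) gives $R\le(12\lambda+3)\eta$, and (10) gives $\|u_O\|_2^2\le32d(12\lambda+3)\eta/a^2$. If $\eta>a$, then $\|u_O\|_2^2\le4\lambda^2\le4\eta/a^2$. Both bounds are at most $Cde^{5\lambda}\eta$.

For (b), all neighbors of $i$ lie in $O$. By (10),
$$\|u_F\|_1\le\sqrt d\,\|u_O\|_2\le d\sqrt{32R}/a.$$
Then (9) gives $R\le34\eta d\sqrt R/a+3\eta^2/a$, so $\sqrt R\le36\eta d/a$. By (8),
$$\|u\|_1\le2\sqrt{R/a}+2R/\eta\le3000\,d^2e^{4\lambda}\eta.$$
This proves Theorem 3. ∎

*Proof of Corollary 1.* Take $\delta=1/n$ and choose $N$ so that every row has $\ell_1$ error at most $\varepsilon$. Thresholding at $\alpha/2$ then recovers the links. On any link $ij$ of a homogeneous game,
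$$\beta v_B=2(\theta_{ij}+\theta_{ii}/d_i),\qquad\beta v_A=2(\theta_{ij}-\theta_{ii}/d_i).$$
This proves (i).

For (ii), run the dynamics for $\theta$ and for $\hat\theta$ from the same state, with the same clocks and marks. In the second run each agent uses her own row of $\hat\theta$. A revision by $i$ leaves the two runs in disagreement at $i$ with probability at most
$$\frac\varepsilon2+\sum_{j\ne i}\theta_{ij}\mathbf 1\{\text{the runs disagree at }j\}.$$
The largest disagreement probability $y(u)$ over all agents therefore satisfies $y(u)\le\int_0^u(\varepsilon/2+\lambda y(v))\,dv$. Grönwall's inequality gives $y(u)\le\frac12\varepsilon ue^{\lambda u}$. The first disagreement anywhere occurs at rate at most $n\varepsilon/2$, which gives $y(u)\le\frac12\varepsilon un$. ∎

## REFERENCES

[1] R. Berry and V. G. Subramanian, "Spotting trendsetters: Inference for network games," in *Proc. Allerton Conference*, 2012.

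[2] L. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, 1993, 5:387–424.

[3] A. Montanari and A. Saberi, "The spread of innovations in social networks," *PNAS*, 2010, 107:20196–20201.

[4] G. Askalidis, R. A. Berry and V. G. Subramanian, "Explaining snapshots of network diffusions: Structural and hardness results," 2014, arXiv:1402.6273.

[5] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?," *IEEE Trans. Inf. Theory*, 2011, 57:5163–5181.

[6] R. Qiu et al., "Reconstructing graph diffusion history from a single snapshot," 2023, arXiv:2306.00488.

[7] D. Ghio, A. Aragon, I. Biazzo and L. Zdeborová, "Bayes-optimal inference for spreading processes on random networks," 2023, arXiv:2303.17704.

[8] P. Ravikumar, M. Wainwright and J. Lafferty, "High-dimensional Ising model selection using $\ell_1$-regularized logistic regression," *Ann. Statist.*, 2010, 38:1287–1319.

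[9] S. Wu, S. Sanghavi and A. Dimakis, "Sparse logistic regression learns all discrete pairwise graphical models," in *Proc. NeurIPS*, 2019.

[10] G. Bresler, D. Gamarnik and D. Shah, "Learning graphical models from the Glauber dynamics," 2014, arXiv:1410.7659.

[11] J. Gaitonde and E. Mossel, "A unified approach to learning Ising models: Beyond independence and bounded width," in *Proc. STOC*, 2024.

[12] J. Gaitonde, A. Moitra and E. Mossel, "Better models and algorithms for learning Ising models from dynamics," 2025, arXiv:2507.15173.

[13] A. Jayakumar, A. Y. Lokhov, S. Misra and M. Vuffray, "Discrete distributions are learnable from metastable samples," 2024, arXiv:2410.13800.

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *Proc. FOCS*, 2024.

[15] J. A. Fill, "An interruptible algorithm for perfect sampling via Markov chains," *Ann. Appl. Probab.*, 1998, 8:131–162.

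[16] Y. Peres and P. Winkler, "Can extra updates delay mixing?," *Comm. Math. Phys.*, 2013, 323:1007–1016.

[17] T. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988, 157–158:249–271.

[18] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, 1986, 104:1–19.

[19] O. Goldreich and R. Izsak, "Monotone circuits: One-way functions versus pseudorandom generators," *Theory of Computing*, 2012, 8:231–238.

[20] O. Goldreich and L. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[21] T. M. Liggett, *Interacting Particle Systems*, Springer, 1985.
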